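# Bouligand Differentiability in Parametric Control of Semilinear Parabolic Equations: a Proof by Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Malanowski's sensitivity theorem for box-constrained optimal control of semilinear parabolic equations. Suppose that the data are smooth in the $L^\infty$ sense and that the second derivative of the Lagrangian is coercive on the variations vanishing on a strongly active set. Then stationary points persist near the reference point, are locally unique and locally optimal, and are Bouligand differentiable functions of the parameter in $L^s$-type norms, $2\le s<\infty$. The proof rests on one observation: the projected gradient map is a contraction for a norm $\|\cdot\|_\infty+R\|\cdot\|_2$, which is equivalent to that of $L^\infty$. No earlier stability or sensitivity result for control problems is used.

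*Keywords:* Parametric optimal control, semilinear parabolic equations, two-norm discrepancy, Bouligand differentiability, contraction principle

*Mathematics Subject Classification:* 49K40, 49K20

## 1. Introduction

Sensitivity analysis of nonlinear control problems has to reconcile two norms. The data are differentiable in $L^\infty$, while second order conditions give coercivity only in $L^2$. Pointwise bounds on the control add a further difficulty: the derivative of the solution with respect to a parameter need not be linear. The following notion is suited to this situation.

**Definition 1.1.** Let $H,X$ be normed spaces. A map $\phi$ from an open subset of $H$ to $X$ is *B-differentiable* (Bouligand differentiable) at $h$ if, for some positively homogeneous $\phi'(h;\cdot):H\to X$,
$$\phi(h+g)=\phi(h)+\phi'(h;g)+o(\|g\|_H).$$

Malanowski [10, Theorem 5.1] proved that, under a coercivity condition, local solutions of semilinear parabolic control problems are B-differentiable in $L^s$, $s<\infty$. His proof starts from the Lipschitz stability of a linear-quadratic accessory problem in all $L^s$, $2\le s\le\infty$ [14]. A compactness argument gives directional derivatives for that problem, and a partition of the domain together with a second auxiliary problem shows that they are B-derivatives. The theorems of Robinson [13] and Dontchev [5] carry the result over to the nonlinear optimality system. Local optimality is taken from [11].

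The later work closest to ours is that of Griesse, Grund and Wachsmuth [6]. For operator equations containing a pointwise projection, they obtain Lipschitz stability in $L^\infty$ and B-differentiability in $L^s$. We take from them the idea of expanding the projection itself (Lemma 5.1). Projection and resolvent iterations are also an established tool for the sensitivity of strongly monotone problems in Euclidean and Hilbert spaces [4, 16]. The general criterion of [3] yields directional derivatives once a Lipschitz estimate is known. The $L^\infty$ estimate is usually derived from an $L^2$ estimate for the accessory problem by bootstrapping; see [14] and, recently, [2, Theorem 3.3].

Our purpose is to prove the whole of Malanowski's theorem directly, including existence, uniqueness and optimality. Once the state and the adjoint state are eliminated, stationarity reads
$$u=P(u-\tau F(u,h)),$$
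where $P$ is the pointwise projection onto the bounds and $F$ is the gradient of the cost. We show that, with the control fixed on the strongly active set, the right-hand side is a contraction for
$$\|v\|_*=\|v\|_\infty+R\|v\|_2$$
if $R$ is large and $\tau$ is small. In this one norm $F$ is differentiable, $P$ is nonexpansive, and coercivity takes effect. Banach's principle therefore applies to the nonlinear problem itself. The linearized iteration defines the derivative, and subtracting the two fixed point equations bounds the remainder.

Generalized equations, stability of accessory problems, bootstrapping and compactness are not needed. Besides calculus in Banach spaces, we cite only the standard estimates for one linear parabolic equation (Theorem 2.2). We also use a lemma of Krein and Lax [9], whose short proof is included. Adjusting a weight in a norm to produce a contraction is a familiar device in other fields (see, e.g., [7]), but we do not know of an earlier use of it for the two-norm discrepancy.

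The principal result is Theorem 5.3. The smoothness of the data is understood in the $L^\infty$ sense, which is how it is used in [10]. Remark 2.1 shows that a purely pointwise reading would make the theorem false.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with boundary $\Gamma$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. Let $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)$, with conormal derivative $\partial_\nu$. We write $\|\cdot\|_s$ for the norm of $L^s(Q)$ or $L^s(\Sigma)$, and $(\cdot,\cdot)$ for the inner product of $L^2(Q)$. Pointwise statements hold almost everywhere, and the arguments $(x,t)$ are omitted.

For $h$ in an open subset $G$ of a Banach space $H$, consider the problem

$(\mathrm P_h)$ Minimize $\mathcal J_h(y,u)=\int_Q\psi(y,u,h)$ over $(y,u)\in C(\overline Q)\times L^\infty(Q)$, subject to $m_1\le u\le m_2$ and, in the weak sense,
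$$y_t+Ay+a(y,u,h)=0\ \text{ in }Q,\qquad \partial_\nu y+b(y,h)=0\ \text{ on }\Sigma,\qquad y(0)=0.\tag{2.1}$$

Let $W(0,T)=\{y\in L^2(0,T;H^1(\Omega)):y_t\in L^2(0,T;H^1(\Omega)')\}$. For $s\in[2,\infty]$, let $W_0^s\subset W(0,T)$ consist of the weak solutions of
$$y_t+Ay=f,\qquad\partial_\nu y=k,\qquad y(0)=0,$$
with $f\in L^s(Q)$ and $k\in L^s(\Sigma)$, normed by $\|f\|_s+\|k\|_s$. Let $W_T^s$ be its image under the time reversal $t\mapsto T-t$, and set
$$X^s=W_0^s\times L^s(Q)\times W_T^s.$$

The Hamiltonian is $\mathcal H(y,u,p,h)=\psi(y,u,h)-p\,a(y,u,h)$. Subscripts on $a,b,\psi,\mathcal H$ denote partial derivatives. A *stationary point* of $(\mathrm P_h)$ is a triple $\xi=(y,u,p)\in X^\infty$ satisfying (2.1), the adjoint equation
$$-p_t+Ap=\mathcal H_y(y,u,p,h),\qquad\partial_\nu p+b_y(y,h)p=0,\qquad p(T)=0,\tag{2.2}$$
and the pointwise conditions
$$m_1\le u\le m_2,\qquad \mathcal H_u(y,u,p,h)(v-u)\ge0\quad\text{for all }v\in[m_1,m_2].\tag{2.3}$$

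We assume the following.

**(H1)** For some $\mu\in(0,1]$, $\Gamma$ is of class $C^{2,\mu}$ and $a_{ij}=a_{ji}\in C^{1,\mu}(\overline\Omega)$. The operator $A$ is uniformly elliptic. The bounds satisfy $m_1,m_2\in L^\infty(Q)$ and $m_1<m_2$.

**(H2)** The functions $a,b,\psi$ are measurable in $(x,t)$ and of class $C^2$ in $(y,u)$, and the cost is finite for bounded $y,u$. The derivatives $a_y,b_y$ are nonnegative, and bounded when $u$ ranges over a bounded set.

**(H3)** For some $h_0\in G$, problem $(\mathrm P_{h_0})$ has a stationary point $\xi_0=(y_0,u_0,p_0)$.

**(H4)** Near $(y_0,u_0,h_0)$, the functions $a,a_y,a_u,\psi_y,\psi_u$ define superposition operators from $L^\infty(Q)^2\times G$ to $L^\infty(Q)$. These operators are Fréchet differentiable in $(y,u)$ and, separately, in $h$. Their derivatives in $(y,u)$ are continuous in $(y,u,h)$. The same holds for $b,b_y$ on $\Sigma$.

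By the mean value theorem, the operators in (H4) are jointly Fréchet differentiable. Continuity of their derivatives in $h$ is not required.

A superscript $0$ means evaluation at $(\xi_0,h_0)$. Put $I=\{u_0=m_1\}$, $J=\{u_0=m_2\}$ and, for $\alpha\ge0$,
$$I^\alpha=I\cap\{\mathcal H_u^0>\alpha\},\qquad J^\alpha=J\cap\{\mathcal H_u^0<-\alpha\}.$$
For $\zeta=(z,v)$ and $\zeta'=(z',v')$, the second derivative of the Lagrangian is
$$\mathcal L''(\zeta,\zeta')=\int_Q\big[\mathcal H^0_{yy}zz'+\mathcal H^0_{yu}(zv'+vz')+\mathcal H^0_{uu}vv'\big]-\int_\Sigma p_0b^0_{yy}zz'.$$
For $w\in L^2(Q)$ write $\zeta^w=(z^w,w)$, where $z^w$ solves
$$z_t+Az+a_y^0z=-a_u^0w,\qquad\partial_\nu z+b_y^0z=0,\qquad z(0)=0.$$

**(AC)** There are $\alpha,\gamma>0$ such that $\mathcal L''(\zeta^w,\zeta^w)\ge\gamma\|w\|_2^2$ for every $w\in L^2(Q)$ vanishing on $S:=I^\alpha\cup J^\alpha$.

**Remark 2.1.** Conditions (H1)–(H3) and (AC) belong to the setting of [10]. The smoothness assumptions are worded pointwise there, but they are used in the sense of (H4). Indeed, Section 3 of [10] treats the optimality mapping, with values in $L^\infty$ spaces, as Fréchet differentiable in $\xi$ and in $h$, and Robinson's theorem requires continuity of its $\xi$-derivative.

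Pointwise smoothness alone is insufficient. Take $a=b=0$, $m_2=-m_1=2$, $H=\mathbb R$, $h_0=0$ and $\psi=\frac12u^2-uh^2/(h^2+t^2)$. The solution is $u_h=h^2/(h^2+t^2)$, and $\|u_h-u_0\|_2$ is of exact order $|h|^{1/2}$.

We have also corrected two slips of notation. The boundary terms in (3.12) and $(\mathrm L_g)$ of [10] are printed with a plus sign, whereas the Lagrangian (2.9) and the adjoint equation (4.20) of that paper give the minus sign used here. Also, the space of adjoint states has to be defined with the backward operator. ◊

We need the following standard facts. See [8, Chapter III] for the energy estimate, and [1, 12] or [15, Chapters 5 and 7] for the uniform estimate.

**Theorem 2.2.** *Assume* (H1), *and let $\beta_Q\in L^\infty(Q)$, $\beta_\Sigma\in L^\infty(\Sigma)$ be nonnegative. For $f\in L^2(Q)$ and $k\in L^2(\Sigma)$, the problem*
$$z_t+Az+\beta_Qz=f,\qquad\partial_\nu z+\beta_\Sigma z=k,\qquad z(0)=0$$
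*has a unique weak solution, and $\|z\|_{W(0,T)}\le C(\|f\|_2+\|k\|_2)$. If $f,k$ belong to $L^r$ with $r>N+1$, then $z\in C(\overline Q)$ and $\|z\|_{C(\overline Q)}\le C(\|f\|_r+\|k\|_r)$.* ◊

We fix $r=N+2$. The first estimate controls the trace of $z$ in $L^2(\Sigma)$. Hence $(f,k)\mapsto z$ is an isomorphism of $L^s(Q)\times L^s(\Sigma)$ onto $W_0^s$ for $s=2$ and, by the second estimate, for $s=\infty$. The same statements hold for backward equations. Testing the equations of $z\in W_0^2$ and $q\in W_T^2$ with each other gives Green's formula
$$\int_Qq(z_t+Az)+\int_\Sigma q\,\partial_\nu z=\int_Qz(-q_t+Aq)+\int_\Sigma z\,\partial_\nu q.\tag{2.4}$$

## 3. Reduction to a fixed point equation

We first eliminate $y$ and $p$. For given $(u,h)$, equations (2.1) and (2.2) have at most one solution. Indeed, by (H2), the difference of two states solves a homogeneous problem of the kind in Theorem 2.2, and then so does the difference of two adjoint states, backward in time.

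Write (2.1)–(2.2) as $E(y,p,u,h)=0$, where $(y,p)\in W_0^\infty\times W_T^\infty$ and $E$ takes values in $(L^\infty(Q)\times L^\infty(\Sigma))^2$. By (H4), $E$ is Fréchet differentiable near the reference point, and its derivative in $(y,p,u)$ is continuous. Its derivative in $(y,p)$ is block triangular, with diagonal blocks that are isomorphisms by Theorem 2.2.

The classical implicit function theorem thus gives a Fréchet differentiable solution $(y(u,h),p(u,h))$ on a neighborhood $\mathcal O$ of $(u_0,h_0)$ in $L^\infty(Q)\times H$. Its derivative in $u$, namely $-(D_{(y,p)}E)^{-1}D_uE$, is continuous. Define on $\mathcal O$
$$\Phi(u,h)=(y(u,h),u,p(u,h)),\qquad j(u,h)=\mathcal J_h(y(u,h),u),$$
$$F(u,h)=\mathcal H_u(\Phi(u,h),h),\qquad M(u,h)=D_uF(u,h).$$
Then $\Phi:\mathcal O\to X^\infty$ and $F:\mathcal O\to L^\infty(Q)$ are Fréchet differentiable, and $M$ is continuous in the operator norm of $L^\infty(Q)$.

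Differentiating the equations shows that $D\Phi(u,h)(v,g)=(z,v,q)$, where $z(0)=0$, $q(T)=0$ and
$$z_t+Az+a_yz=-a_uv-a_hg,\qquad\partial_\nu z+b_yz=-b_hg,\tag{3.1}$$
$$-q_t+Aq+a_yq=\mathcal H_{yy}z+\mathcal H_{yu}v+\mathcal H_{yh}g,\qquad\partial_\nu q+b_yq=-p\,b_{yy}z-p\,b_{yh}g.\tag{3.2}$$
The coefficients are evaluated at $(\Phi(u,h),h)$. Moreover,
$$DF(u,h)(v,g)=\mathcal H_{uu}v+\mathcal H_{uy}z-a_uq+\mathcal H_{uh}g.\tag{3.3}$$
For $g=0$, Theorem 2.2 applied to (3.1) and then to (3.2) yields
$$\|(z,v,q)\|_{X^2}\le C\|v\|_2,\qquad\|z\|_\infty+\|q\|_\infty\le C\|v\|_r.\tag{3.4}$$

Put $M_0=M(u_0,h_0)$ and $V=\{v\in L^\infty(Q):v=0\text{ on }S\}$.

**Lemma 3.1.** *Assume* (H1)–(H4) *and* (AC).

1. *On $\mathcal O$ we have $D_uj\,v=(F,v)$ and $(Mv,w)=(v,Mw)$ for all $v,w\in L^\infty(Q)$.*
2. *$M_0v=cv+Kv$, where $c\in L^\infty(Q)$ and $\|Kv\|_\infty\le C\|v\|_r$.*
3. *$(M_0v,v)\ge\gamma\|v\|_2^2$ for $v\in V$, and $c\ge\gamma$ on $Q\setminus S$.*

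**Proof.** (1) Let $z$ solve (3.1) with $g=0$. Formula (2.4) for $z$ and $p$ gives $\int_Q\psi_yz=-\int_Qp\,a_uv$. Hence $D_uj\,v=\int_Q(\psi_yz+\psi_uv)=(F,v)$. So $j(\cdot,h)$ is of class $C^2$, and its second derivative $(Mv,w)$ is symmetric.

(2) Take $c=\mathcal H^0_{uu}$ and use (3.3) and (3.4).

(3) Let $(z,v,q)=D\Phi(u_0,h_0)(v,g)$ and $w\in L^2(Q)$. Multiply (3.3) by $w$, integrate, and rewrite $-\int_Qa^0_uqw$ by applying (2.4) to $z^w$ and $q$. This gives
$$(DF(u_0,h_0)(v,g),w)=\mathcal L''((z,v),\zeta^w)+\ell_g(\zeta^w),\tag{3.5}$$
where
$$\ell_g(z,v):=\int_Q\big[(\mathcal H^0_{yh}g)z+(\mathcal H^0_{uh}g)v\big]-\int_\Sigma p_0(b^0_{yh}g)z.$$
The first claim follows from (AC) on taking $g=0$ and $w=v$. Applied to the indicator function of a set $e\subset Q\setminus S$ of measure $|e|$, it gives
$$\gamma|e|\le\int_ec+C|e|^{1+1/r}.$$
If $c\le\gamma-\varepsilon$ on a subset of $Q\setminus S$ of positive measure, with $\varepsilon>0$, then small subsets $e$ of it violate this inequality. □

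Let $P$ be the pointwise projection onto $[m_1,m_2]$. For any $\tau>0$ and $(u,h)\in\mathcal O$, condition (2.3) shows that $(y,u,p)$ is stationary for $(\mathrm P_h)$ exactly when $(y,u,p)=\Phi(u,h)$ and
$$u=\Theta_h(u):=P(u-\tau F(u,h)).\tag{3.6}$$

## 4. Existence and stability of the solutions

From now on (H1)–(H4) and (AC) are in force. The next lemma, due to Krein and Lax (see [9]), supplies $L^2$ bounds without further estimates for the differential equations.

**Lemma 4.1.** *Let $Y$ be a subspace of $L^\infty(Q)$ with a norm $\|\cdot\|_Y$ equivalent to $\|\cdot\|_\infty$. Let $B:Y\to Y$ be linear and symmetric for $(\cdot,\cdot)$. If $\|Bv\|_Y\le\kappa\|v\|_Y$ on $Y$, then $\|Bv\|_2\le\kappa\|v\|_2$ on $Y$.*

**Proof.** Let $\|v\|_2=1$. Then $\|B^nv\|_2^2=(B^{2n}v,v)\le\|B^{2n}v\|_2$. By induction, for $n=1,2,4,\dots$,
$$\|Bv\|_2^n\le\|B^nv\|_2\le C\kappa^n\|v\|_Y.$$
Take $n$-th roots and let $n\to\infty$. □

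We now choose the constants. By Lemma 3.1(2), $\|Kv\|_\infty\le C\|v\|_\infty^{1-2/r}\|v\|_2^{2/r}$. Young's inequality therefore provides $R>0$ such that
$$\|Kv\|_\infty\le\frac\gamma2\|v\|_*,\qquad\text{where }\ \|v\|_*:=\|v\|_\infty+R\|v\|_2.\tag{4.1}$$
This norm is equivalent to $\|\cdot\|_\infty$. It is also monotone: $|v|\le|w|$ implies $\|v\|_*\le\|w\|_*$. In particular, pointwise projections onto intervals are nonexpansive for it.

Fix $\Lambda>\max\{\gamma,\|c\|_\infty,\|M_0\|\}$, where $\|M_0\|$ is the operator norm on $L^\infty(Q)$, and put
$$\tau=1/\Lambda,\qquad\kappa=1-\tau\gamma/4\in(0,1).$$
Let $\chi$ be the indicator function of $Q\setminus S$. Define symmetric operators on $V$ by
$$B(u,h)v=\chi\,(v-\tau M(u,h)v).$$
The following estimate is the main step of the paper.

**Lemma 4.2.** *For all $(u,h)$ near $(u_0,h_0)$ and all $v\in V$, the operators $B=B(u,h)$ and $M=M(u,h)$ satisfy*
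$$\|Bv\|_*\le\kappa\|v\|_*,\qquad\|Bv\|_2\le\kappa\|v\|_2,\qquad(Mv,v)\ge\frac\gamma4\|v\|_2^2.\tag{4.2}$$

**Proof.** Let $B_0=B(u_0,h_0)$. Lemmas 3.1 and 4.1 give $\gamma\|v\|_2^2\le(M_0v,v)\le\Lambda\|v\|_2^2$. Thus $0\le(B_0v,v)\le(1-\tau\gamma)\|v\|_2^2$ and, since $B_0$ is symmetric,
$$\|B_0v\|_2\le(1-\tau\gamma)\|v\|_2.$$
On $Q\setminus S$ we have $B_0v=(1-\tau c)v-\tau Kv$ and $0\le1-\tau c\le1-\tau\gamma$. So, by (4.1),
$$\|B_0v\|_\infty\le(1-\tau\gamma)\|v\|_\infty+\frac{\tau\gamma}2\|v\|_*.$$
Adding $R$ times the first estimate to the second, we obtain
$$\|B_0v\|_*\le\Big(1-\frac{\tau\gamma}2\Big)\|v\|_*.$$
Since $M$ is continuous and $1-\tau\gamma/2<\kappa$, the first inequality in (4.2) holds near $(u_0,h_0)$. The second follows from Lemma 4.1. The third follows from $\tau(Mv,v)=\|v\|_2^2-(Bv,v)\ge(1-\kappa)\|v\|_2^2$. □

Choose $\rho,\sigma>0$ so that every pair $(u,h)$ with $\|u-u_0\|_*\le2\rho$ and $\|h-h_0\|_H<\sigma$ lies in $\mathcal O$ and satisfies (4.2), as well as
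$$\|M(u,h)\|\le\Lambda,\qquad F(u,h)\ge\frac\alpha2\ \text{ on }I^\alpha,\qquad F(u,h)\le-\frac\alpha2\ \text{ on }J^\alpha.\tag{4.3}$$
Then decrease $\sigma$ so that, for these $h$,
$$\tau\|F(u_0,h)-F(u_0,h_0)\|_*\le(1-\kappa)\rho.\tag{4.4}$$

**Proposition 4.3.** *For $\|h-h_0\|_H<\sigma$, equation* (3.6) *has exactly one solution $u_h$ with $\|u_h-u_0\|_*\le\rho$. It satisfies*
$$\|u_{h+g}-u_h\|_\infty=O(\|g\|_H)\quad\text{as }g\to0.\tag{4.5}$$
*Moreover, if $m_1\le u\le m_2$ and $\|u-u_h\|_\infty$ is small enough, then*
$$j(u,h)\ge j(u_h,h)+\frac\gamma8\|u-u_h\|_2^2.\tag{4.6}$$

**Proof.** *Existence and uniqueness.* Let $\mathcal D=\{u\in u_0+V:\|u-u_0\|_*\le\rho\}$, a closed convex subset of $L^\infty(Q)$. The signs in (4.3) have two consequences. Every solution of (3.6) with $\|u-u_0\|_*\le\rho$ equals $u_0$ on $S$, and so lies in $\mathcal D$. Also, $\Theta_h(u)=u_0$ on $S$ for every $u\in\mathcal D$. Hence, for $u,u'\in\mathcal D$,
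$$
\begin{aligned}
|\Theta_h(u)-\Theta_h(u')|&\le\chi\,\big|u-u'-\tau(F(u,h)-F(u',h))\big|\\
&=\Big|\int_0^1B(u'+\theta(u-u'),h)(u-u')\,d\theta\Big|.
\end{aligned}
$$
By (4.2), $\|\Theta_h(u)-\Theta_h(u')\|_*\le\kappa\|u-u'\|_*$. Since $\Theta_{h_0}(u_0)=u_0$, (4.4) gives $\|\Theta_h(u_0)-u_0\|_*\le(1-\kappa)\rho$. Thus $\Theta_h$ is a contraction of $\mathcal D$ into itself, and it has a unique fixed point $u_h$.

*Stability.* The contraction estimate for $\Theta_{h+g}$ yields
$$(1-\kappa)\|u_{h+g}-u_h\|_*\le\|\Theta_{h+g}(u_h)-\Theta_h(u_h)\|_*\le\tau\|F(u_h,h+g)-F(u_h,h)\|_*.$$
The last term is $O(\|g\|_H)$, because $F$ is differentiable.

*Optimality.* Let $d=u-u_h$ with $\|d\|_*\le\rho$, and put $d_1=\chi d$, $d_2=d-d_1$. By (2.3) and (4.3), $(F(u_h,h),d)\ge\frac\alpha2\|d_2\|_1$. For $M=M(u_h+\theta d,h)$ with $0\le\theta\le1$, symmetry, (4.2) and (4.3) give
$$(Md,d)=(Md_1,d_1)+(M(d+d_1),d_2)\ge\frac\gamma4\|d_1\|_2^2-2\Lambda\|d\|_\infty\|d_2\|_1.$$
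By Taylor's formula,
$$j(u,h)-j(u_h,h)\ge\frac\gamma8\|d_1\|_2^2+\Big(\frac\alpha2-\Lambda\|d\|_\infty\Big)\|d_2\|_1.$$
Since $\|d_2\|_2^2\le\|d\|_\infty\|d_2\|_1$, inequality (4.6) holds as soon as $(\Lambda+\gamma/8)\|d\|_\infty\le\alpha/2$. □

## 5. Differentiability of the solutions

Fix any $h$ with $\|h-h_0\|_H<\sigma$. Put $\lambda=F(u_h,h)$ and $\eta=u_h-\tau\lambda$, so that $u_h=P(\eta)$. Let $\Pi$ be the pointwise projection onto the cone
$$
\mathcal C(x,t)=\begin{cases}
\{0\}&\text{if }\lambda\ne0,\\
[0,\infty)&\text{if }\lambda=0,\ u_h=m_1,\\
(-\infty,0]&\text{if }\lambda=0,\ u_h=m_2,\\
\mathbb R&\text{otherwise.}
\end{cases}
$$
The map $\Pi$ is positively homogeneous. By (4.3), $\mathcal C=\{0\}$ on $S$, so $\Pi(\omega)=\Pi(\chi\omega)\in V$ for every $\omega\in L^\infty(Q)$. The following expansion is known (cf. [6]).

**Lemma 5.1.** $\|P(\eta+\omega)-P(\eta)-\Pi(\omega)\|_2=o(\|\omega\|_\infty)$ *as* $\|\omega\|_\infty\to0$.

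**Proof.** The four cases above are, in order, $\eta\notin[m_1,m_2]$, $\eta=m_1$, $\eta=m_2$ and $m_1<\eta<m_2$. Let $\delta(x,t)>0$ be the distance from $\eta$ to the nonempty set $\{m_1,m_2\}\setminus\{\eta\}$. In each case $P(\eta+\omega)-P(\eta)=\Pi(\omega)$ wherever $|\omega|\le\delta$. Elsewhere the two sides differ by at most $2|\omega|$. The norm in question is therefore at most
$$2\|\omega\|_\infty\big(\operatorname{meas}\{\delta<\|\omega\|_\infty\}\big)^{1/2},$$
and this measure tends to zero with $\|\omega\|_\infty$. □

In the next proposition, $B$ and the derivatives of $F$ are evaluated at $(u_h,h)$.

**Proposition 5.2.** *For each $g\in H$, the equation*
$$v=\Pi\big(v-\tau DF(v,g)\big)\tag{5.1}$$
*has a unique solution $v_g\in V$. The map $g\mapsto v_g$ is positively homogeneous, $\|v_g\|_\infty\le C\|g\|_H$, and*
$$\|u_{h+g}-u_h-v_g\|_2=o(\|g\|_H).$$

**Proof.** On $V$, the right-hand side of (5.1) equals $\Pi(Bv-\tau D_hF\,g)$. By (4.2) this is a contraction for $\|\cdot\|_*$, so it has a unique fixed point $v_g$. Uniqueness implies positive homogeneity, and $(1-\kappa)\|v_g\|_*\le\tau\|D_hF\,g\|_*$ gives the bound.

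Let $d=u_{h+g}-u_h\in V$. By (3.6),
$$d=P(\eta+\omega)-P(\eta),\qquad\omega:=d-\tau\big(F(u_h+d,h+g)-F(u_h,h)\big).$$
By (4.5), $\omega=d-\tau DF(d,g)+o(\|g\|_H)$ in $L^\infty(Q)$. In particular, $\|\omega\|_\infty=O(\|g\|_H)$. Lemma 5.1 now gives
$$d=\Pi(Bd-\tau D_hF\,g)+o(\|g\|_H)\quad\text{in }L^2(Q).$$
Subtract the equation for $v_g$ and use the second inequality of (4.2):
$$\|d-v_g\|_2\le\kappa\|d-v_g\|_2+o(\|g\|_H).$$
Since $\kappa<1$, the proof is complete. □

We can now state and prove the principal result, which is Theorem 5.1 of [10].

**Theorem 5.3.** *Assume* (H1)–(H4) *and* (AC). *There are $\sigma_1,\sigma_2>0$ such that the following holds whenever $\|h-h_0\|_H\le\sigma_1$.*

1. *Problem $(\mathrm P_h)$ has exactly one stationary point $\xi_h=(y_h,u_h,p_h)$ with $\|\xi_h-\xi_0\|_{X^\infty}\le\sigma_2$. The pair $(y_h,u_h)$ is a strict local solution of $(\mathrm P_h)$ in $C(\overline Q)\times L^\infty(Q)$.*
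2. *For every $s\in[2,\infty)$, the stationary point, as a function of the parameter with values in $X^s$, is B-differentiable at $h$.*

*The B-differential at $h_0$ in a direction $g\in H$ consists of the unique solution and the adjoint state of the following problem.*

$(\mathrm L_g)$ *Minimize*
$$\mathcal K_g(\zeta)=\tfrac12\mathcal L''(\zeta,\zeta)+\int_Q\big[(\mathcal H^0_{yh}g)z+(\mathcal H^0_{uh}g)v\big]-\int_\Sigma p_0(b^0_{yh}g)z$$
*over $\zeta=(z,v)\in W_0^2\times L^2(Q)$, subject to*
$$z_t+Az+a_y^0z=-a_u^0v-a_h^0g,\qquad\partial_\nu z+b_y^0z=-b_h^0g,\qquad z(0)=0,$$
$$v=0\ \text{ on }I^0\cup J^0,\qquad v\ge0\ \text{ on }I\setminus I^0,\qquad v\le0\ \text{ on }J\setminus J^0.$$

**Proof.** Put $\xi_h=\Phi(u_h,h)$ for $\|h-h_0\|_H<\sigma$. By (4.5), this is a continuous map into $X^\infty$, equal to $\xi_0$ at $h_0$. Choose $\sigma_2$ so that $\|(y,u,p)-\xi_0\|_{X^\infty}\le\sigma_2$ implies $\|u-u_0\|_*\le\rho$. Then choose $\sigma_1<\sigma$ so that $\|\xi_h-\xi_0\|_{X^\infty}\le\sigma_2$ for $\|h-h_0\|_H\le\sigma_1$. Assertion (1) follows from (3.6) and Proposition 4.3.

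For (2), define
$$\vartheta_g=(z_g,v_g,q_g):=D\Phi(u_h,h)(v_g,g),$$
which is positively homogeneous in $g$. By (4.5) and the differentiability of $\Phi$,
$$e_g:=\xi_{h+g}-\xi_h-\vartheta_g=D\Phi(u_h,h)(u_{h+g}-u_h-v_g,\,0)+o(\|g\|_H)\quad\text{in }X^\infty.$$
Proposition 5.2, together with (4.5) and (3.4), gives
$$\|e_g\|_{X^\infty}=O(\|g\|_H),\qquad\|e_g\|_{X^2}=o(\|g\|_H).$$
The $X^s$ norm of $e_g$ is the sum of the $L^s$ norms of five functions that do not depend on $s$. Applying $\|f\|_s\le\|f\|_2^{2/s}\|f\|_\infty^{1-2/s}$ to each of them shows that $\|e_g\|_{X^s}=o(\|g\|_H)$ for $2\le s<\infty$.

Finally, let $h=h_0$. The constraints on $v$ in $(\mathrm L_g)$ say that $v\in\mathcal C$ pointwise. So $\zeta_g=(z_g,v_g)$ is feasible, by (3.1) and (5.1). Any feasible $\zeta=(z,v)$ equals $\zeta_g+\zeta^w$, where $w=v-v_g$ vanishes on $S$. The projection equation (5.1) implies $DF(u_0,h_0)(v_g,g)\cdot w\ge0$ pointwise. By (3.5) and (AC),
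$$\mathcal K_g(\zeta)-\mathcal K_g(\zeta_g)=\big(DF(u_0,h_0)(v_g,g),w\big)+\tfrac12\mathcal L''(\zeta^w,\zeta^w)\ge\frac\gamma2\|w\|_2^2.$$
Thus $\zeta_g$ is the unique solution of $(\mathrm L_g)$. The adjoint equation of this problem is (3.2) at the reference point, so its adjoint state is $q_g$. □

As in [10], strict complementarity makes the differential linear.

**Corollary 5.4.** *Under the assumptions of Theorem 5.3, suppose that $I\setminus I^0$ and $J\setminus J^0$ are null sets. Then $h\mapsto\xi_h\in X^s$ is Fréchet differentiable at $h_0$ for every $s\in[2,\infty)$.*

**Proof.** At $h_0$, the map $\Pi$ is multiplication by the indicator function of $Q\setminus(I\cup J)$. Equation (5.1) is then linear, so $g\mapsto\vartheta_g$ is linear. It is bounded by Proposition 5.2. □

**Remark 5.5.** Optimality is local here, as it is in [10]. Global optimality need not persist. For $a=b=0$, $m_2=-m_1=2$ and $\psi=(u^2-1)^2+hu$, the branch through the global solution $u_0\equiv1$ at $h_0=0$ is not globally optimal for small $h>0$. ◊

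## References

[1] E. Casas: Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations, SIAM J. Control Optim. 35 (1997) 1297–1327.

[2] E. Casas, M. Mateos: Quadratic convergence of an SQP method for some optimization problems with applications to control theory, arXiv:2505.22750 (2025).

[3] C. Christof, G. Wachsmuth: Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators, arXiv:1711.02720 (2017).

[4] S. Dafermos: Sensitivity analysis in variational inequalities, Math. Oper. Res. 13 (1988) 421–434.

[5] A. L. Dontchev: Implicit function theorems for generalized equations, Math. Program. 70 (1995) 91–106.

[6] R. Griesse, T. Grund, D. Wachsmuth: Update strategies for perturbed nonsmooth equations, Optim. Methods Softw. 23 (2008) 321–343.

[7] M. Hairer, J. C. Mattingly: Yet another look at Harris' ergodic theorem for Markov chains, in: Seminar on Stochastic Analysis, Random Fields and Applications VI, Progr. Probab. 63, Birkhäuser, Basel (2011) 109–117.

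[8] O. A. Ladyženskaya, V. A. Solonnikov, N. N. Ural'ceva: Linear and Quasilinear Equations of Parabolic Type, Amer. Math. Soc., Providence (1968).

[9] P. D. Lax: Symmetrizable linear transformations, Comm. Pure Appl. Math. 7 (1954) 633–647.

[10] K. Malanowski: Sensitivity analysis for parametric optimal control of semilinear parabolic equations, J. Convex Anal. 9 (2002) 543–561.

[11] K. Malanowski, F. Tröltzsch: Lipschitz stability of solutions to parametric optimal control problems for parabolic equations, Z. Anal. Anwend. 18 (1999) 469–489.

[12] J. P. Raymond, H. Zidani: Hamiltonian Pontryagin's principles for control problems governed by semilinear parabolic equations, Appl. Math. Optim. 39 (1999) 143–177.

[13] S. M. Robinson: Strongly regular generalized equations, Math. Oper. Res. 5 (1980) 43–62.

[14] F. Tröltzsch: Lipschitz stability of solutions of linear-quadratic parabolic control problems with respect to perturbations, Dynam. Contin. Discrete Impuls. Systems 7 (2000) 289–306.

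[15] F. Tröltzsch: Optimal Control of Partial Differential Equations: Theory, Methods and Applications, Grad. Stud. Math. 112, Amer. Math. Soc., Providence (2010).

[16] G. Wachsmuth: From resolvents to generalized equations and quasi-variational inequalities: existence and differentiability, J. Nonsmooth Anal. Optim. 3 (2022), article 8537.
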